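# How Much Can a Relational Walk Remember? The Capacity of RelWalk in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

RelWalk explains knowledge graph embeddings by a generative model: a latent vector, uniform on a sphere, emits the head and the tail of a triple through two softmax distributions. In high enough dimension its scoring function can represent any relation. We show that the generative model cannot, and we measure by how much it falls short. For a relation with $n$ entities and $N=kn$ triples, where $2\le k\le n$, the minimax log-loss regret over all dimensions and all embeddings is $\sqrt{nN}\log n$, up to a factor $O(\sqrt{\log k})$. No bound on the norms is assumed. Consequently, the best training perplexity on a random relation is $n^{2-\tilde\Theta(1/\sqrt k)}$, against $n^2$ for uniform guessing and at most $kn$ for memorisation. In any dimension, only $O(1)$ triples per entity of a sparse random relation can be made polynomially more likely than chance. The main tool is a short code for arbitrary softmax classifiers, built from Macbeath regions.

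## 1 Introduction

A knowledge graph (KG) records facts as triples $(h,R,t)$, each linking a head entity $h$ to a tail entity $t$ by a relation $R$. A knowledge graph embedding (KGE) represents the entities and relations by vectors and matrices, from which a score is computed for every triple. A basic question about any KGE method is which graphs it can fit.

Bollegala et al. (2021) derived a scoring function from a generative model, **RelWalk**. A *knowledge vector* $c$ moves slowly on the unit sphere of $\mathbb R^d$ and is uniformly distributed there. The head and tail are drawn with probabilities proportional to $\exp(\mathbf h^\top\mathbf R_1c)$ and $\exp(\mathbf t^\top\mathbf R_2c)$, where $\mathbf R_1$ and $\mathbf R_2$ are orthogonal. When the partition functions concentrate, the log-probability of a triple is close to an affine function of the score $\|\mathbf R_1^\top\mathbf h+\mathbf R_2^\top\mathbf t\|^2$.

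We ask how much of a KG this generative model can hold when the dimension and the embeddings are unrestricted. Counting parameters suggests that it can hold everything. With $n$ entities and $d=2n$, the relation matrices alone have more degrees of freedom than there are pairs of entities, and the scoring function can indeed represent every relation.

The answer for the generative model is very different. We measure its *capacity* by the minimax log-loss regret. On $N=kn$ triples the capacity per triple lies between constant multiples of $\log n/\sqrt k$ and $\log n\sqrt{\log k/k}$. Writing down a triple takes $2\log n$ nats, so the model can absorb only about a $1/\sqrt k$ fraction of a random relation. This is already a strong restriction when the average degree $k$ is a large constant. The same bound has a positive side: about $n\log^2n$ triples suffice to predict as well as the best RelWalk model of any dimension.

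The lower bound uses embeddings of moderate norm. The upper bound must also cover very large norms, for which the partition functions need not concentrate and the softmax may be a hard maximum at many different scales. Most of the proof deals with this case.

## 2 Related Work

Many bilinear KGEs can separate the true triples of any KG from the false ones once the dimension is large (Kazemi and Poole, 2018; Wang et al., 2018). In the other direction, Badreddine et al. (2026) adapt the softmax bottleneck of Yang et al. (2018) to obtain lower bounds on the dimension. These obstructions vanish when $d\ge n$, and the proposed remedy is a mixture of softmaxes. RelWalk, which builds on the word model of Arora et al. (2016), is already a continuous mixture of softmaxes. Like Loconte et al. (2023), we treat a KGE as a joint distribution over triples. We know of no earlier bound on the capacity of RelWalk that is uniform in the dimension.

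Our notion of capacity is due to Shtarkov (1987). Regret bounds for multiclass logistic regression, such as that of Foster et al. (2018), grow with the number of parameters. For RelWalk a parameter count is uninformative once $d\ge k$ (Table 1). The order $\sqrt{nN}$ is familiar from matrix classes of bounded max-norm (Srebro and Shraibman, 2005), where it results from the norm constraint. Here there is no such constraint.

| Class of distributions on pairs | Capacity on $N=kn\le n^2$ triples |
|---|---|
| All distributions (Orlitsky and Santhanam, 2004) | $\Theta(N\log(2n/k))$ |
| RelWalk in dimension $d$, by counting parameters | $O(nd\log n)$ |
| RelWalk in all dimensions (Theorem 1) | $\Omega(N\log n/\sqrt k)$ and $O(N\log n\sqrt{\log k/k})$ |

*Table 1: Capacities for one relation on $n$ entities.*

Several ideas in the proof have earlier sources. Sampling the sphere by a random subspace was studied by Raz (1999) and by Klartag and Regev (2011). Ghazi et al. (2018) used the same Gaussian map as we do to simulate joint distributions in lower dimension. We need a logarithmic form of sampling, which we prove with the Föllmer drift (see Lehec, 2013). Our rounding along a single-linkage tree follows the idea of Indyk and Wagner (2017). The code in Lemma 3 combines subsampling (Haussler and Welzl, 1987) with the regions of Macbeath (1952) and their engulfing property (Ewald et al., 1970). Arya et al. (2023) give a recent account of coverings by such regions.

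## 3 Capacity of the Relational Walk

Let $\mathcal V$ be a set of $n$ entities. Put $L=\log n$ and $N=kn$, where $2\le k\le n$. Throughout, $n$ exceeds an absolute constant, and $C$ denotes absolute constants that may change from line to line.

For $x=(x_h)_{h\in\mathcal V}$ and $y=(y_t)_{t\in\mathcal V}$ in $(\mathbb R^d)^n$, define

$$
p_x(h\mid z)=\frac{e^{\langle x_h,z\rangle}}{\sum_{h'}e^{\langle x_{h'},z\rangle}},\qquad
P_{x,y}(h,t)=\int p_x(h\mid c)\,p_y(t\mid c)\,\mathrm d\sigma(c),
\tag{1}
$$

where $\sigma$ is the uniform probability measure on the unit sphere. Let $\mathcal P_d$ be the set of these distributions, and let $\mathcal P=\bigcup_d\mathcal P_d$.

The RelWalk distributions $p(h,t\mid R)$ form the subclass $\mathcal W\subset\mathcal P$ in which $x_h=\mathbf R_1^\top\mathbf h$ and $y_t=\mathbf R_2^\top\mathbf t$, with one vector per entity and orthogonal $\mathbf R_1,\mathbf R_2$. Bollegala et al. draw the tail from a nearby vector $c'$ and replace it by $c$ during their analysis. We take $c'=c$ from the start and return to this point in Section 5.3.

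For a sample $s=((h_i,t_i))_{i\le m}$ and a function $Q\ge0$ on $\mathcal V^2$, write $Q(s)=\prod_iQ(h_i,t_i)$. The **capacity** of a class $\mathcal Q$ of such functions is

$$
\operatorname{Cap}_N(\mathcal Q)=\max_{0\le m\le N}\ \log\sum_{s\in(\mathcal V^2)^m}\ \sup_{Q\in\mathcal Q}Q(s).
\tag{2}
$$

For a class of probability distributions the maximum is attained at $m=N$, and it equals the minimax regret under logarithmic loss (Shtarkov, 1987).

Two preliminary lemmas reduce the dimension and make the parameter set finite.

**Lemma 1 (Section Lemma).** *Let $384L\le D\le\min(d,n)$, and let $F:S^{d-1}\to[n^{-3},1]$ be continuous. Let $H$ be a uniformly random $D$-dimensional subspace, and let $\sigma_H$ be the uniform probability measure on its unit sphere. Then*

$$
\mathbb E\log\int F\,\mathrm d\sigma_H\ \ge\ \log\int F\,\mathrm d\sigma-\frac{CL^2}{D}.
$$

**Lemma 2 (Rounding Lemma).** *For $d\le n$ there is a set $\mathcal X\subset\mathbb R^d$ of vectors of norm at most $e^{n^2}$, with $\log|\mathcal X|\le CdL^2$, that has the following property. For every $x\in(\mathbb R^d)^n$ there is $\hat x\in\mathcal X^n$ with $\int|p_x(h\mid c)-p_{\hat x}(h\mid c)|\,\mathrm d\sigma(c)\le n^{-4}$ for all $h$.*

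Rounding is too expensive to give the theorem. Even $O(\log n)$ bits per coordinate would amount to $\log^2n$ bits per entity in dimension $\log n$, which is more than a relation of bounded degree contains. The next lemma gives a much shorter description, which only has to dominate the softmax.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and normalise volume so that $\operatorname{vol}(\mathbb B)=1$. For integers $0\le j\le J=\lceil6L\rceil$, put

$$
A_x(h,j)=\{z\in\mathbb B:\ p_x(h\mid z)\ge e^{-j}\}.
$$

This set is convex because $\log p_x(h\mid\cdot)$ is concave. A point $z$ is **$\omega$-deep** in a convex set $A$ if $\operatorname{vol}\{v:z\pm v\in A\}\ge\omega$. A **$\Gamma$-envelope** is a Borel function $u:\mathcal V\times\mathbb B\to[0,\infty)$ with $\sum_hu(h,z)\le\Gamma$ for every $z$.

**Lemma 3 (Envelope Lemma).** *Let $d\le n$ and $\eta,\omega\in(0,\frac12]$. There is a family $\mathcal U$ of $\Gamma$-envelopes, with*

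$$
\Gamma=CdL^4(1-\eta)^{-d}\log\frac1\omega,\qquad
\log|\mathcal U|\le Cn\Big(d\log\frac1\eta+\log\frac n\omega\Big),
$$

*that has the following property. For every $x\in\mathcal X^n$ there is $u\in\mathcal U$ such that $u(h,z)\ge e^{-j}$ whenever $0\le j\le J$ and $z$ is $\omega$-deep in $A_x(h,j)$.*

The three lemmas are proved in Appendices A–C. They lead to our main result.

**Theorem 1 (Capacity Theorem).** *For $N=kn$ with $2\le k\le n$,*

$$
\frac{N\log n}{25\sqrt k}\ \le\ \operatorname{Cap}_N(\mathcal W)\ \le\ \operatorname{Cap}_N(\mathcal P)\ \le\ CN\log n\,\sqrt{\frac{\log k}{k}}.
$$

*Proof sketch.* For the lower bound, we choose orthogonal entity vectors and place the polar factor of the centred count matrix of the sample in a corner of $\mathbf R_2$. The gain in log-likelihood is about $L/8$ times the nuclear norm of the centred count matrix. That norm is typically of order $N/\sqrt k$.

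For the upper bound, Lemma 1 reduces the dimension to $D$ at a cost of order $NL^2/D$. Lemmas 2 and 3, with $1/\eta$ polynomial in $k$, then replace the head and tail softmaxes by envelopes at a cost of order $nD\log k$. The mass of an envelope is bounded at every point, so the product of a head envelope and a tail envelope also has bounded mass. This settles small $k$. For large $k$, the envelopes leave only polynomially many candidates in $k$ for each draw, and we count the possible winners by a hyperplane arrangement. The two costs balance when $D$ is of order $L\sqrt{k/\log k}$. Appendix D gives the full proof. ∎

For a KG with several relations and given relation labels, the capacity is at most the sum of the capacities of the individual relations, since sharing entity vectors only makes the class smaller.

## 4 Fitting and Learning a Relation

Let $s$ consist of $N$ independent draws from any distribution $\mu$ on $\mathcal V^2$. By (2), the expectation of $\sup_{P\in\mathcal P}P(s)/\mu(s)$ is at most $e^{\operatorname{Cap}_N(\mathcal P)}$. Hence, with probability at least $1-e^{-n}$,

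$$
\sup_{P\in\mathcal P}\log P(s)\le\log\mu(s)+\operatorname{Cap}_N(\mathcal P)+n.
\tag{3}
$$

Thus unregularised maximum likelihood can exceed the likelihood of the true distribution by only a limited amount. When $\mu$ is uniform we call $s$ a *random relation*.

**Corollary 1 (Perplexity).** *With probability at least $1-2e^{-n/288}$, a random relation satisfies*

$$
\inf_{P\in\mathcal W}P(s)^{-1/N}=n^{2-\theta},\qquad
\frac1{33\sqrt k}\le\theta\le C\sqrt{\frac{\log k}k}.
$$

*Proof.* The upper bound on $\theta$ follows from (3) and Theorem 1. The lower bound is proved in Appendix D.1. ∎

The model also cannot do well on a large part of the relation by giving up on the rest.

**Corollary 2 (Memorisation).** *Fix $0<\alpha<1$ and let $k\le n^{\alpha/2}$. With probability tending to one, no $P\in\mathcal P$ assigns probability at least $n^{\alpha-2}$ to more than $Cn\alpha^{-2}\log(2/\alpha)$ of the triples of a random relation.*

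*Proof.* Let $m=n\lceil C\alpha^{-2}\log(2/\alpha)\rceil$, with $C$ so large that Theorem 1 gives $\operatorname{Cap}_m(\mathcal P)\le\alpha mL/4$. By (2), at most $n^{\alpha m/4}n^{(2-\alpha)m}$ samples of length $m$ have all their entries that likely under a single $P$. A given set of $m$ positions in $s$ forms such a sample with probability at most $n^{-3\alpha m/4}$. There are at most $\binom Nm\le(en^{\alpha/2})^m$ sets of positions. ∎

The order $n$ cannot be improved. Take entity vectors $\beta e_h\in\mathbb R^n$, let $\mathbf R_1=\mathbf I$, let $\mathbf R_2$ be a permutation matrix, and send $\beta\to\infty$. The limit gives probability $1/n$ to each pair of an arbitrary perfect matching. With high probability, a random relation contains a matching of size $\Omega(n)$.

**Corollary 3 (Learning).** *There is an estimator $\hat P$, not necessarily in $\mathcal P$, that uses $N$ independent triples from an unknown distribution $\mu$ and satisfies*

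$$
\mathbb E\,\mathrm{KL}(\mu\,\|\,\hat P)\le\inf_{P\in\mathcal P}\mathrm{KL}(\mu\,\|\,P)+C\log n\sqrt{\frac{\log k}k}.
$$

*Proof.* We use the standard averaging of predictions (Yang and Barron, 1999). Let $q(s)=e^{-\operatorname{Cap}_N(\mathcal P)}\sup_PP(s)$, which is a probability distribution on samples of length $N$. Put $\hat P=\frac1N\sum_iq(\cdot\mid s_1,\dots,s_{i-1})$. By convexity and the chain rule, its risk is at most $\frac1N\mathbb E\log(\mu(s)/q(s))$. For every $P\in\mathcal P$, this is at most $\mathrm{KL}(\mu\|P)+\operatorname{Cap}_N(\mathcal P)/N$. ∎

The excess risk therefore vanishes once $N\gg n\log^2n\log\log n$.

## 5 Role of the Assumptions

### 5.1 Orthogonality and the Uniform Prior

Orthogonality is not what limits the capacity. The lower bound in Theorem 1 respects it, and the upper bound does not use it.

The limit comes from the uniform law of the knowledge vector. To see this, choose distinct unit vectors $w_h\in\mathbb R^2$ and give entity $h$ the vector $\beta(w_h,0)\in\mathbb R^4$. Let $\mathbf R_1=\mathbf I$, and let $\mathbf R_2$ exchange the two planes. Given any $\mu$, draw $(h,t)\sim\mu$ and put $c=(w_h,w_t)/\sqrt2$. As $\beta\to\infty$, the law of the emitted pair tends to $\mu$. With a free prior, four dimensions thus suffice to approximate every distribution.

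Structured relations of growing degree can still be generated under the uniform prior. Let the entities be the $r$-subsets of $\{1,\dots,2r+1\}$, embedded as large multiples of their indicator vectors, and put $\mathbf R_1=-\mathbf R_2=\mathbf I$. In the limit, the head consists of the $r$ largest coordinates of $c$ and the tail of the $r$ smallest. The result is uniform on the disjointness relation, which has degree $r+1$.

### 5.2 Scores and Likelihoods

Let $\mathbf A\ne0$ be the adjacency matrix of any relation, and apply the construction of Appendix D.1 with $\mathbf M=\mathbf A/\|\mathbf A\|_{\mathrm{op}}$ and $d=2n$. Then

$$
\|\mathbf R_1^\top\mathbf h+\mathbf R_2^\top\mathbf t\|^2=2\beta d\,(1+\mathbf M_{ht}).
$$

For large $\beta$, every true triple outscores every false one by any prescribed margin. The margin loss used to train RelWalk can therefore vanish on every relation. By Corollary 1, a vanishing loss does not show that the generative model fits the relation.

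### 5.3 Slowness of the Walk

Suppose that the tail is drawn from $c'$, where $\|c'-c\|\max_t\|\mathbf t\|\le\varepsilon$. Every log-probability then differs from that in (1) by at most $2\varepsilon$, so the capacity changes by at most $2\varepsilon N$. For bounded $\varepsilon$, the exponent $\theta$ in Corollary 1 changes by $O(1/\log n)$. We make no claim about faster walks.

## 6 Conclusion

We determined the capacity of the RelWalk generative model, over all dimensions and norms, to within a factor $O(\sqrt{\log k})$. We have not removed this factor, and we expect the lower bound to be the true order. The constants are not optimised, so the results are asymptotic and give no numerical prediction for benchmark KGs. They concern the joint probability $p(h,t\mid R)$ and place no limit on ranking by the score. Raising the dimension cannot make the generative model universal, whereas freeing the law of the knowledge vector does.

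## A Proof of the Section Lemma

Put $\delta=n^{-3}$, $\kappa=24L/D\le\frac1{16}$ and $\bar F=\int F\,\mathrm d\sigma$. Extend $F$ to $\mathbb R^d\setminus\{0\}$ so that it is constant on rays.

Let $\Pi_r$, $0\le r\le1$, be a $d\times D$ matrix of independent standard Brownian motions. For each $z\in S^{D-1}$, the process $\Pi_rz$ is a standard Brownian motion in $\mathbb R^d$. Hence $\phi_r(z)=\mathbb E[F(\Pi_1z)\mid\Pi_r]$ is a martingale with values in $[\delta,1]$ that starts at $\bar F$.

For $r<1$, this martingale is a Gaussian smoothing of $F$ evaluated at $\Pi_rz$. Let $v_r(z)$ be the gradient of the logarithm of that smoothing at $\Pi_rz$. Then

$$
\mathrm d\phi_r(z)=\phi_r(z)\,v_r(z)^\top\mathrm d\Pi_r\,z.
$$

We work on $[0,r_0]$ with $r_0<1$. There $v$ is uniformly bounded, so all the stochastic integrals below are martingales and commute with integration over $z$.

Put $\xi_r(z)=\int_0^r\|v_{r'}(z)\|^2\,\mathrm dr'$. With integrals taken over the uniform probability measure on $S^{D-1}$, define

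$$
Z_r=\int\phi_r,\qquad W_r=\int\phi_re^{\kappa\xi_r},\qquad Y_r=\int\phi_r^{1/2}e^{\xi_r/8}.
$$

By Itô's formula, $Y$ is a martingale, and $Y_0\le1$. Let $\tau$ be the minimum of $r_0$ and the first time at which $Y$ reaches $1/\delta$. Then $\Pr[\tau<r_0]\le\delta$ and $\mathbb E\log Y_\tau\le0$.

For $r\le\tau$, the density $\rho=\phi_re^{\kappa\xi_r}/W_r$ satisfies $\int\rho^2\le Y_r/W_r^2\le\delta^{-3}$. For a unit vector $w$, the even moments of $\sqrt D\langle w,z\rangle$ are at most those of a standard Gaussian, so $\int e^{D\langle w,z\rangle^2/4}\le\sqrt2$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\exp\Big(\frac D8\int\langle w,z\rangle^2\rho\Big)\le\int e^{D\langle w,z\rangle^2/8}\rho\le2^{1/4}\delta^{-3/2}\le\delta^{-2}.
$$

Thus $\int\langle w,z\rangle^2\rho\le2\kappa$ for every unit vector $w$. Applying Cauchy–Schwarz to each row gives $\|\int v_rz^\top\rho\|_F^2\le2\kappa\int\|v_r\|^2\rho$. Up to time $\tau$, the drift of $\log W$ is therefore

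$$
\kappa\int\|v_r\|^2\rho-\frac12\Big\|\int v_rz^\top\rho\Big\|_F^2\ge0.
$$

It follows that $\mathbb E\log W_\tau\ge\log\bar F$.

Hölder's inequality and $\phi\le\phi^{1/2}$ give $W\le Z^{1-8\kappa}Y^{8\kappa}$. Hence

$$
\mathbb E\log Z_\tau\ge\frac{\log\bar F}{1-8\kappa}\ge\log\bar F-48\kappa L.
$$

Since $\log Z\in[-3L,0]$, replacing $\tau$ by $r_0$ costs at most $3L\delta$. Letting $r_0\to1$ yields $\mathbb E\log Z_1\ge\log\bar F-CL^2/D$.

Finally, the range $H$ of $\Pi_1$ is a uniformly random subspace. Given $H$, the direction of $\Pi_1z$ has law $\sigma_H$, so $\mathbb E[Z_1\mid H]=\int F\,\mathrm d\sigma_H$. Jensen's inequality completes the proof. ∎

## B Proof of the Rounding Lemma

**A shallow tree.** Start with each entity as a rooted tree with one vertex. Process the pairs $\{h,h'\}$ in increasing order of $\|x_h-x_{h'}\|$. Whenever $h$ and $h'$ lie in different trees, attach the root of the smaller tree to the root of the larger. The final tree has depth at most $\log_2n$. We identify each edge with the difference of the vectors at its ends.

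An edge created by a pair at distance $r$ has length at most $nr$, because its ends are joined by a chain of fewer than $n$ processed pairs. Consequently, every edge on the tree path from $h$ to $h'$ has length at most $n\|x_h-x_{h'}\|$.

**Shrinking and rounding.** Put $T=n^{30}$. Sort the number $1$ together with the edge lengths that exceed $1$. Cut this list into blocks wherever the ratio of consecutive entries exceeds $T$, and place the edges of length at most $1$ in the first block. Multiply the edges of the $i$th block by $\beta_i$, where $1=\beta_1>\beta_2>\cdots$ are chosen so that the ratio across every cut becomes exactly $T$. All lengths are now at most $T^n$.

Round each resulting edge vector $v$ to the grid $2^j\mathbb Z^d$, where $2^j$ is the largest power of two not exceeding $\max(1,\|v\|)/(nT)$. The error is at most $\max(1,\|v\|)/T$. There are $O(nL)$ possible values of $j$, and the integer coordinates are $O(nT)$. Hence there are at most $e^{CdL}$ possible rounded edges.

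Place the root at the origin, and let $\hat x_h$ be the sum of the rounded edges leading to $h$. The set $\mathcal X$ of sums of at most $\log_2n$ possible rounded edges has the stated size and norms.

**The error.** Fix $h$. For $h'\ne h$, put $w=x_{h'}-x_h$ and $\hat w=\hat x_{h'}-\hat x_h$. Let $\lambda\le n\|w\|$ be the largest original length on the path from $h$ to $h'$, and let $\beta$ be the multiplier of that edge. An edge from an earlier block has original length at most $\lambda/T$ and new length at most $\beta\lambda/T$. Summing the errors along the path gives

$$
\|\hat w-\beta w\|\le2n\max(1,\beta\lambda)/T\le2n^{-28}\max(1,\beta\|w\|).
$$

Moreover, $\beta<1$ implies $\beta\lambda\ge T$, and hence $\beta\|w\|\ge n^{29}$. There are two cases.

1. If $\beta\|w\|\le n^{10}$, then $\beta=1$ and $\|\hat w-w\|\le2n^{-18}$.
2. If $\beta\|w\|>n^{10}$, we use that $|\langle w,c\rangle|\ge n^{-8}\|w\|$ outside a set of measure at most $n^{-8}\sqrt d\le n^{-7}$. Outside that set, $\langle w,c\rangle$ and $\langle\hat w,c\rangle$ have the same sign, and both have absolute value at least $n$.

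Now $1/p_x(h\mid c)=1+\sum_{h'\ne h}e^{\langle w,c\rangle}$, and likewise for $\hat x$. Outside a set of measure $n^{-6}$, the two probabilities are therefore both at most $e^{-n}$, or else they agree within a factor $1+O(n^{-18})$. This proves the lemma. ∎

## C Proof of the Envelope Lemma

Fix $x\in\mathcal X^n$ and put $\ell_{h,j}(z)=\langle x_h,z\rangle+j+1$. We describe a few entities exactly and use them to build a convex function $f$. We then describe every entity relative to $f$.

**Step 1: a reference function.** Include each entity in a set $S$ independently with probability $L^{-2}$. By Sauer's lemma, there are at most $n^{d+2}$ sets of the form $U=\{h:\langle x_h,z\rangle\ge r\}$. If $|U|\ge32dL^3$, the Chernoff bound gives $|U\cap S|\ge|U|/(2L^2)$ except with probability $n^{-4d}$. We may therefore fix $S$, with $1\le|S|\le2n/L^2$, so that this holds for all such $U$. Define

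$$
f(z)=\log\sum_{h\in S}e^{\langle x_h,z\rangle}.
$$

Since $f$ is at most the full log-partition function, we have $\ell_{h,j}\ge f+1$ on $A_x(h,j)$. On the other hand, at any point $z$, at most $e^{j+1}$ members of $S$ satisfy $\ell_{h,j}(z)\ge f(z)$. By the choice of $S$,

$$
\#\{h\in\mathcal V:\ell_{h,j}(z)\ge f(z)\}\le m_j:=32dL^3e^j\qquad\text{for every }z.
\tag{4}
$$

**Step 2: pinned functions.** A *scale* is a power of two in $[1,e^{2n^2}]$. For $z\in\mathbb B$ and $a>0$, define the Macbeath region

$$
M(z,a)=\{v:\ z\pm v\in\mathbb B,\ \ f(z+v)+f(z-v)-2f(z)\le a\}.
$$

It is a symmetric convex subset of $\mathbb B$, and it increases with $a$. Call $(z,a)$ *wide* if $\operatorname{vol}M(z,a)\ge\omega$.

Put $K=2/\eta\ge4$. An affine function $\ell$ is *pinned at scale $a$* if there is a point $z$ such that $(z,a)$ is wide and the concave function $g=\ell-f$ satisfies

$$
g(z)\ge-a,\qquad g\le Ka\ \text{ on }z+M(z,a).
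$$

The first of these two inequalities alone implies

$$
g(z+v)+g(z-v)\ge-3a\qquad\text{for }v\in M(z,a).
\tag{5}
$$

In particular, a pinned function satisfies $|g|\le2Ka$ on $z+M(z,a)$.

*Claim. The gradients of the functions pinned at scale $a$ have a Euclidean $a/8$-net of size at most $(CK)^d\omega^{-2}$.*

To prove the claim, write $M(z)=M(z,a)$. We first show that

$$
z'\in z+\tfrac14M(z)\quad\Longrightarrow\quad\tfrac14M(z)\subset M(z').
\tag{6}
$$

Subtract from $f$ its tangent plane at $z$. The remainder is convex and non-negative, vanishes at $z$, and is at most $a$ on $z+M(z)$. It is therefore at most $a/2$ on $z+\frac12M(z)$. This set contains $z'\pm v$ for every $v\in\frac14M(z)$, which proves (6).

If $z'\in z+\frac1{16}M(z)$, then (6) gives $z\in z'+\frac14M(z')$. A second application of (6) then gives $M(z')\subset4M(z)$.

Choose a maximal family of wide pairs $(z_i,a)$ for which the sets $z_i+T_i$ are disjoint, where $T_i=\frac1{33}M(z_i)$. By volume, it has at most $33^d/\omega$ members. If $(z,a)$ is wide, then $z+\frac1{33}M(z)$ meets some $z_i+T_i$, say at $z'$. Hence $M(z_i)\subset4M(z')\subset16M(z)$, and

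$$
z_i+T_i\subset z'+2T_i\subset z+\tfrac1{33}M(z)+\tfrac{32}{33}M(z)=z+M(z).
$$

Every pinned function is thus within $2Ka$ of $f$ on some $z_i+T_i$. The gradients belonging to a given $i$ lie in one translate of $4Ka\,T_i^\circ$, where $T_i^\circ\supset\mathbb B$ is the polar body.

The Blaschke–Santaló inequality states that $\operatorname{vol}(T)\operatorname{vol}(T^\circ)\le\operatorname{vol}(\mathbb B)^2$ for every symmetric convex body $T$. It gives $\operatorname{vol}(T_i^\circ)\le33^d/\omega$. Balls of radius $a/16$ around the points of an $a/8$-separated subset of $4Ka\,T_i^\circ$ are disjoint and lie in $(4Ka+a/16)T_i^\circ$. Such a subset therefore has at most $(64K+1)^d33^d/\omega$ points. Summing over $i$ proves the claim.

**Step 3: the code.** Fix such a net for each $f$ and each scale. Let $a_h$ be the smallest scale at which one of $\ell_{h,0},\dots,\ell_{h,J}$ is pinned. It exists because, by the norm bound in Lemma 2, all these functions are pinned at the largest scale, with $z=0$. Choose $\tilde x_h$ in the net for scale $a_h$ with $\|\tilde x_h-x_h\|\le a_h/8$.

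The *code* of $x$ consists of the vectors $(x_h)_{h\in S}$ and the pairs $(a_h,\tilde x_h)_{h\in\mathcal V}$. The logarithm of the number of codes is at most

$$
\frac{2n}{L^2}\cdot CdL^2+n\Big(CL+d\log(CK)+2\log\frac1\omega\Big),
$$

which is within the bound claimed for $\log|\mathcal U|$.

Let $a(z)$ be the smallest scale $a$ for which $(z,a)$ is wide, with $a(z)=\infty$ if there is none. The code determines the lists

$$
\mathcal L_j(z)=\Big\{h:\ \langle\tilde x_h,z\rangle+j+1+\frac{a_h}8\ \ge\ f(z)+\frac{a(z)}4\Big\}
$$

and the function $u(h,z)=\sum_{j=0}^Je^{-j}\,\mathbf 1[h\in\mathcal L_j(z)]$. The left side of the inequality defining $\mathcal L_j(z)$ lies between $\ell_{h,j}(z)$ and $\ell_{h,j}(z)+a_h/4$.

**Step 4: deep points are covered.** Let $z$ be $\omega$-deep in $A_x(h,j)$, and put $g=\ell_{h,j}-f$, so that $g(z)\ge1$. If $z\pm v\in A_x(h,j)$, then $f(z+v)+f(z-v)\le2\ell_{h,j}(z)$, which means that $v\in M(z,2g(z))$. Thus $(z,2g(z))$ is wide, and $a(z)\le4g(z)$. It follows that $h\in\mathcal L_j(z)$, so $u(h,z)\ge e^{-j}$.

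**Step 5: the lists are short everywhere.** Fix $z$ and $j$. Let $h\in\mathcal L_j(z)$ and $g=\ell_{h,j}-f$, so that $g(z)\ge(a(z)-a_h)/4$. By (4), at most $m_j$ such entities have $a_h\le a(z)$.

Suppose instead that $a_h>a(z)$, and put $a=a_h/2$. Then $a$ is a scale, $(z,a)$ is wide, and $g(z)\ge-a$. By the minimality of $a_h$, the function $\ell_{h,j}$ is not pinned at scale $a$. Hence $g(z+v_0)>Ka$ for some $v_0\in M(z,a)$.

By (5), at least half of the vectors $v\in M(z,a)$, by volume, satisfy $g(z+v)\ge-3a/2$. For each of them, concavity gives

$$
g\big(z+(1-\eta)v+\eta v_0\big)\ge\eta Ka-\tfrac32a>0.
$$

Thus $\ell_{h,j}\ge f$ on at least a fraction $\frac12(1-\eta)^d$ of $z+M(z,a_h/2)$.

The sets $M(z,a_h/2)$ are nested, and their volumes lie in $[\omega,1]$. Divide these entities into at most $1+\log_2(1/\omega)$ groups, within each of which the volumes differ by a factor of at most two. Every member of a group has $\ell_{h,j}\ge f$ on at least a fraction $\frac14(1-\eta)^d$ of the largest region in that group. Integrating (4) over this region shows that the group has at most $4(1-\eta)^{-d}m_j$ members.

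Hence $|\mathcal L_j(z)|\le C(1-\eta)^{-d}m_j\log(1/\omega)$. Summing over $j$ with weights $e^{-j}$ gives $\sum_hu(h,z)\le\Gamma$. ∎

## D Proof of the Capacity Theorem

### D.1 The lower bound

Let $\mathbf M$ be an $n\times n$ matrix with $\|\mathbf M\|_{\mathrm{op}}\le1$, let $d\ge2n$, and let $\beta>0$. Give entity $h$ the vector $\sqrt{\beta d}\,e_h$ and put $\mathbf R_1=\mathbf I$. For $\mathbf R_2$ take the orthogonal dilation (Halmos, 1950)

$$
\mathbf R_2=\begin{pmatrix}\mathbf M^\top&(\mathbf I-\mathbf M^\top\mathbf M)^{1/2}\\(\mathbf I-\mathbf M\mathbf M^\top)^{1/2}&-\mathbf M\end{pmatrix}\oplus\mathbf I_{d-2n}.
$$

As $d\to\infty$, the head and tail logits converge in law to jointly Gaussian centred vectors $X$ and $Y$. Each has covariance $\beta\mathbf I$, and $\mathbb EX_hY_t=\beta\mathbf M_{ht}$. So the closure of $\mathcal W$ contains

$$
P(h,t)=\mathbb E\frac{e^{X_h+Y_t}}{ZZ'},\qquad Z=\sum_{h'}e^{X_{h'}},\quad Z'=\sum_{t'}e^{Y_{t'}}.
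$$

Now take $\beta=L/8$, and suppose that the rows and columns of $\mathbf M$ sum to zero. Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $e^{X_h+Y_t}$. By Jensen's inequality,

$$
\log P(h,t)\ge\beta(1+\mathbf M_{ht})-\log\tilde{\mathbb E}Z-\log\tilde{\mathbb E}Z'.
$$

The tilt shifts $X$ by $\beta v$, where $v=e_h+\mathbf Me_t$ has norm at most $2$ and coordinate sum $1$. The exponential series gives $e^{\beta v_i}\le1+\beta v_i+v_i^2e^{2\beta}/4$. Therefore

$$
\tilde{\mathbb E}Z=e^{\beta/2}\sum_ie^{\beta v_i}\le e^{\beta/2}\big(n+\beta+n^{1/4}\big).
$$

The same bound holds for $Z'$, and so

$$
\log P(h,t)\ge-2L+\tfrac L8\,\mathbf M_{ht}-4n^{-3/4}.
\tag{7}
$$

Given a sample $s$ of length $N$, put $a_i=e_{h_i}-\mathbf 1/n$, $b_i=e_{t_i}-\mathbf 1/n$ and $\tilde{\mathbf A}=\sum_ia_ib_i^\top$. Take $\mathbf M=\mathbf U\mathbf V^\top$, where $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ is the compact singular value decomposition of $\tilde{\mathbf A}$. The rows and columns of $\mathbf M$ sum to zero, and $\sum_i\mathbf M_{h_it_i}$ equals the nuclear norm $\|\tilde{\mathbf A}\|_*$. By (7),

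$$
G(s):=\sup_{P\in\mathcal W}\log\big(n^{2N}P(s)\big)\ge\tfrac L8\|\tilde{\mathbf A}\|_*-4Nn^{-3/4}.
$$

For a uniformly random sample, $\mathbb E\|\tilde{\mathbf A}\|_F^2=N(1-1/n)^2$. Also,

$$
\mathbb E\operatorname{tr}\big[(\tilde{\mathbf A}\tilde{\mathbf A}^\top)^2\big]
=\sum_{i,j,l,m}\mathbb E\,\langle b_i,b_j\rangle\langle a_j,a_l\rangle\langle b_l,b_m\rangle\langle a_m,a_i\rangle
\le N+\frac{3N^2}n\le4kN.
$$

Here the terms in which some index occurs exactly once vanish, and the terms with two distinct pairs of indices are at most $\mathbb E\langle a_1,a_2\rangle^2\le1/n$. Hölder's inequality for the singular values now gives

$$
\mathbb E\|\tilde{\mathbf A}\|_*\ge\frac{(N(1-1/n)^2)^{3/2}}{(4kN)^{1/2}}\ge\frac N{3\sqrt k}.
$$

Since $k\le n$, we conclude that

$$
\operatorname{Cap}_N(\mathcal W)=\log\mathbb Ee^{G}\ge\mathbb EG\ge\frac{NL}{25\sqrt k}.
$$

Changing one pair changes $\|\tilde{\mathbf A}\|_*$ by at most $2$. By McDiarmid's inequality, $\|\tilde{\mathbf A}\|_*\ge N/(4\sqrt k)$ except with probability $e^{-n/288}$. In that event $G(s)\ge NL/(33\sqrt k)$, as required in Corollary 1.

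### D.2 Reductions for the upper bound

We use two rules for capacities. First, the capacity of a union of $r$ classes exceeds the largest of their capacities by at most $\log r$.

Second, let $b\ge0$. Suppose that for each $P\in\mathcal Q$ and each sample $s$ of length $m\le N$, some $Q\in\mathcal Q'$ satisfies $P(s)\le e^{bm}\prod_i(Q(h_i,t_i)+n^{-3})$. Then

$$
\operatorname{Cap}_N(\mathcal Q)\le\operatorname{Cap}_N(\mathcal Q')+bN+n.
\tag{8}
$$

Indeed, expanding the product and summing over $s$ gives at most $e^{bm}(1+1/n)^me^{\operatorname{Cap}_N(\mathcal Q')}$, and $m\le n^2$.

Put

$$
\Delta=nL\sqrt{k\log k},\qquad D=\big\lceil384L\sqrt{k/\log k}\,\big\rceil\le n.
$$

Both $NL^2/D$ and $nD\log k$ are at most $C\Delta$. We must show that $\operatorname{Cap}_N(\mathcal P)\le C\Delta$.

Given a model of dimension $d>D$ and a sample, apply Lemma 1 to each function $\max\{p_x(h_i\mid c)p_y(t_i\mid c),\,n^{-3}\}$ and add the inequalities. Some subspace $H$ does at least as well as the expectation. Restricting $c$ to $H$ gives a member of $\mathcal P_D$, so (8) applies with $b=CL^2/D$.

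For $d\le D$, Lemma 2 gives $P_{x,y}\le P_{\hat x,\hat y}+n^{-3}$. By the two rules, it now suffices to fix $d\le D$ and prove the bound $C\Delta$ for the class

$$
\mathcal Q=\{P_{x,y}:x,y\in\mathcal X^n\}.
$$

**From the sphere to the ball.** For $0\le r\le1$ we have $p_x(h\mid rc)=p_x(h\mid c)^r/\sum_{h'}p_x(h'\mid c)^r$, and the denominator lies in $[1,n^{1-r}]$. Hence

$$
n^{r-1}p_x(h\mid c)\le p_x(h\mid rc)\le p_x(h\mid c)^r.
\tag{9}
$$

The shell $\Omega=\{z:1-1/L\le\|z\|\le1\}$ has volume at least $1/L$. For $z\in\Omega$ and $c=z/\|z\|$, (9) gives $p_x(h\mid c)\le e\,p_x(h\mid z)$. Define

$$
P^{\mathbb B}(h,t)=\int_{\mathbb B}p_x(h\mid z)\,p_y(t\mid z)\,\mathrm d\!\operatorname{vol}(z).
$$

Then $P_{x,y}\le e^2L\,P^{\mathbb B}$.

**Layers.** Fix $(h,t)$, and put $B_{ij}=A_x(h,i)\cap A_y(t,j)$ for $0\le i,j\le J$. If $p_x(h\mid z)p_y(t\mid z)\ge n^{-6}$, then there are $i,j\le J$ with

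$$
z\in B_{ij},\qquad p_x(h\mid z)\le e^{1-i},\qquad p_y(t\mid z)\le e^{1-j}.
\tag{10}
$$

Conversely, summing two geometric series gives

$$
\sum_{i,j}e^{-i-j}\operatorname{vol}(B_{ij})\le4P^{\mathbb B}(h,t).
\tag{11}
$$

**Deep points.** We shall apply Lemma 3 with $\omega=(\eta/2)^dn^{-6}$. Let $u$ and $u'$ be the envelopes it assigns to $x$ and $y$. Let $B_{ij}^*$ be the set of $\omega$-deep points of $B_{ij}$. On this set, $u(h,z)\ge e^{-i}$ and $u'(t,z)\ge e^{-j}$. We claim that

$$
\operatorname{vol}(B_{ij})\ge n^{-6}\quad\Longrightarrow\quad\operatorname{vol}(B^*_{ij})\ge(1-\eta)^d\operatorname{vol}(B_{ij}).
\tag{12}
$$

This follows from the averaging argument of Stein (1956). For a convex set $B$ of positive volume, the average over $z\in B$ of $\operatorname{vol}\{v:z\pm v\in B\}$ is $2^{-d}\operatorname{vol}(B)$. So some $z_0\in B$ is $2^{-d}\operatorname{vol}(B)$-deep. Every point of $(1-\eta)B+\eta z_0$ is then $(\eta/2)^d\operatorname{vol}(B)$-deep.

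### D.3 Sparse relations: $k\log k\le L^2$

Take $\eta=1/k$. Then $\log|\mathcal U|\le C\Delta$ and $(1-\eta)^{-d}\le e^{2d/k}$. Since $k$ and $D$ are $O(L^2)$, we also have $\log\Gamma\le2d/k+C\log L$.

The function $Q(h,t)=\int_{\mathbb B}u(h,z)u'(t,z)\,\mathrm d\!\operatorname{vol}(z)$ has total mass at most $\Gamma^2$, and there are at most $|\mathcal U|^2$ such functions. By (10) and (12),

$$
P_{x,y}(h,t)\le e^2L\Big(n^{-6}+e^2\sum_{i,j}e^{-i-j}\operatorname{vol}(B_{ij})\Big)\le CL^3e^{2d/k}\big(Q(h,t)+n^{-3}\big).
$$

The two rules now give

$$
\operatorname{Cap}_N(\mathcal Q)\le2\log|\mathcal U|+CN\big(d/k+\log L\big)\le C\Delta+CN\log L.
$$

Finally, $N\log L\le C\Delta$, because $\sqrt{k/\log k}\le CL/\log L$. This last inequality is immediate for $k\le L$. For $k>L$ it follows from $k/\log k\le L^2/\log^2k$.

### D.4 Dense relations: $k\log k>L^2$

Here $k>L$ and $D\le Ck^2$. We can no longer afford to lose a factor $\Gamma$ on every triple, so we add a counting step.

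Let $z$ be uniform on $\Omega$, so that $c=z/\|z\|$ has law $\sigma$. For envelopes $u$ and $u'$, define the truncated distribution

$$
\tilde P_{x,y}(h,t)=\mathbb E\Big[p_x(h\mid c)\,\mathbf 1\{p_x(h\mid c)\le u(h,z)\}\ \ p_y(t\mid c)\,\mathbf 1\{p_y(t\mid c)\le u'(t,z)\}\Big].
$$

**Lemma 4.** *For fixed $\Gamma$-envelopes $u,u'$ with $\Gamma\ge1$, the class $\{\tilde P_{x,y}:x,y\in(\mathbb R^d)^n\}$ has capacity at most $Cnd\log(k\Gamma)$.*

*Proof.* For a sample of length $m\le N$, write $\tilde P_{x,y}(s)$ as an expectation over independent $z_1,\dots,z_m$, and move the supremum inside. The sum over samples then factors into a head part and a tail part. It suffices to prove, for fixed $z_1,\dots,z_m$, that

$$
\sum_{h_1,\dots,h_m}\sup_x\prod_ip_x(h_i\mid c_i)\,\mathbf 1\{p_x(h_i\mid c_i)\le u(h_i,z_i)\}\le(k\Gamma)^{Cnd}.
\tag{13}
$$

Let $E_{ih}$ be independent exponential variables of mean one. Define shortlists $S_i=\{h:E_{ih}\le2k\,u(h,z_i)\}$, which do not depend on $x$. Call $(h_1,\dots,h_m)$ *feasible* if both of the following hold:

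- every $S_i$ has at most $\Gamma'=12k^2\Gamma$ members;
- for some $x$, each $h_i$ is the unique maximiser of $\langle x_h,c_i\rangle-\log E_{ih}$ over $h\in S_i$.

The comparisons within the shortlists define at most $N\Gamma'^2$ hyperplanes in $\mathbb R^{nd}$. Distinct feasible sequences come from distinct regions of this arrangement. So there are always at most $(e(1+k\Gamma'^2))^{nd}$ feasible sequences.

Now fix $x$. The minimiser of $E_{ih}/p_x(h\mid c_i)$ over all of $\mathcal V$ has law $p_x(\cdot\mid c_i)$. It is independent of the minimum value, which is exponential of mean one. Condition on the minimiser being an entity $h_i$ with $p_x(h_i\mid c_i)\le u(h_i,z_i)$. Then $h_i\in S_i$ except with probability $e^{-2k}\le1/(4k)$.

Given also the minimum value, the other variables are exponentials conditioned to exceed a threshold. The conditional expectation of $|S_i|$ is therefore at most $1+2k\Gamma$, and $|S_i|>\Gamma'$ has conditional probability at most $1/(4k)$.

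By independence over $i$, each term of (13) is at most $(1-\frac1{2k})^{-N}\le e^n$ times the probability that its sequence is feasible. Summing over the sequences proves (13). ∎

Suppose first that $d\le6L$. Lemma 4 with $u=u'=1$ and $\Gamma=n$ gives $\operatorname{Cap}_N(\mathcal Q)\le CndL$, which is the parameter count in Table 1. In the present case this is at most $CnL^2\le C\Delta$.

Suppose now that $d>6L$. Apply Lemma 3 with $\eta=1/(k^3D)$, so that $\log|\mathcal U|\le C\Delta$ and $\log\Gamma\le C\log k$. Define $\tilde P_{x,y}$ using the envelopes $e^2u$ and $e^2u'$.

If $z\in\Omega$ satisfies (10), then $p_x(h\mid c)\le e^{2-i}$ and $p_y(t\mid c)\le e^{2-j}$. Both indicators therefore equal one when $z\in B_{ij}^*$. By (12), $\operatorname{vol}(B_{ij}\setminus B^*_{ij})\le\eta d\operatorname{vol}(B_{ij})+n^{-6}$. Together with (11), this gives

$$
P_{x,y}-\tilde P_{x,y}\le e^2n^{-6}+e^4L\sum_{i,j}e^{-i-j}\operatorname{vol}(B_{ij}\setminus B_{ij}^*)\le CLn^{-6}+Ck^{-2}P^{\mathbb B}.
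\tag{14}
$$

To bound $P^{\mathbb B}$, put $\bar P=\max(P_{x,y},n^{-3})$ and let $r$ be the norm of a uniform point of $\mathbb B$. By (9), Jensen's inequality and $1-r\le-\log r$,

$$
P^{\mathbb B}\le\mathbb E\,\bar P^{\,r}\le\bar P\ \mathbb E\,r^{-3L}=\frac d{d-3L}\,\bar P\le2\bar P.
$$

Since $k>L$ is large, (14) now yields $P_{x,y}-\tilde P_{x,y}\le P_{x,y}/k+n^{-3}$. Hence $P_{x,y}\le e^{2/k}(\tilde P_{x,y}+n^{-3})$. Applying (8), the union rule over pairs of envelopes, and Lemma 4, we obtain

$$
\operatorname{Cap}_N(\mathcal Q)\le2\log|\mathcal U|+CnD\log k+3n\le C\Delta.
$$

This completes the proof of Theorem 1. ∎
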